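# The cost of correct a priori information in primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected primal-dual splitting of Briceño-Arias and López Rivera adds to the Chambolle–Pock iteration a projection onto a set known to contain the solutions, with the aim of making it faster. We show that correct information can slow the method down, and we determine by how much. Consider a nondegenerate polyhedral problem on which the Chambolle–Pock method has linear rate $c$. For every sequence of such projections, the rate $r$ satisfies
$$r^2\le c^2+\frac{3c(1-c^2)}{6c+4\sqrt2},$$
and equality is attained for every $c\in[1/9,1[$. We obtain the corresponding formula for all averaged quasi-nonexpansive operators. It follows that projections at most double the asymptotic number of iterations, and the factor $2$ is optimal. As $c\to1$, the worst factor tends to $(14+12\sqrt2)/23$, and to $4/3$ for a fixed selection of linear constraints. For general monotone inclusions, the number of iterations needed to halve the error is at most squared, up to a constant. This quadratic loss occurs on a strongly convex problem in two variables, and no choice of stepsizes avoids it.

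**Keywords:** a priori information, constrained convex optimization, linear convergence, monotone operator theory, splitting algorithms

## 1 Introduction

This paper concerns the speed of primal-dual methods that exploit a priori information on solutions. Extending a scheme used for mean field games [3], Briceño-Arias and López Rivera [4] insert in the Chambolle–Pock method [5] an operator whose fixed points encode such information. Operators that change at each iteration, including random Kaczmarz projections, are treated in [2], and the idea is applied to iterative regularization in [13].

The model case is minimization under linear equations, where each primal iterate is projected onto some of the equations. In the $\ell_1$ experiments of [4], this saves up to $73\%$ of the iterations, and the saving grows with the number of selected equations. It is natural to ask whether such a step can ever be harmful. The projection brings the primal iterate closer to every solution, but it also changes the residual that drives the multiplier. The convergence theorems for the method do not compare it with the unprojected method on the same problem, and we know of no such comparison.

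We answer this question with matching upper and lower bounds. For nondegenerate polyhedral problems, the rate $c$ of the Chambolle–Pock method was found by Liang, Fadili and Peyré [11]. We compute, as a function of $c$, the worst rate over all correct a priori operators, which may be nonlinear and chosen adaptively. This rate is worse than $c$, but the resulting loss is bounded by a constant factor. Outside this class the loss can be quadratic, and we show that it is never larger. Projecting onto one constraint can also be slower than projecting onto all of them or onto none.

Section 2 contains the notation and a lemma on a quadratic polynomial. Section 3 states the problem and proves the main results. Section 4 treats selections of linear constraints and gives two examples of slowdown. Section 5 concludes.

## 2 Notation and preliminaries

Throughout, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces. We write $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent of $A$, $P_X$ for the projector onto $X$, $\iota_X$ for the indicator function of $X$, and $\operatorname{ri}$ for the relative interior. The *rate* of a sequence $v^k\to\hat v$ is $\limsup_k\|v^k-\hat v\|^{1/k}$.

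Given $\alpha\in\,]0,1[$, we set
$$n=1-\alpha,\qquad m=2-\alpha,$$
so that $m=1+n$ and $m^2-\alpha^2=4n$. An operator $T$ is $\alpha$-averaged quasi-nonexpansive if $\|Tx-y\|^2\le\|x-y\|^2-\frac n\alpha\|x-Tx\|^2$ for every $x$ and every $y\in\operatorname{Fix}T$. Expanding the squares shows that this is equivalent to
$$\|Tx-y-n(x-y)\|\le\alpha\|x-y\|.\tag{2.1}$$
Projectors onto closed convex sets satisfy it with $\alpha=1/2$.

Let $\varphi$ be a proper polyhedral convex function on a Euclidean space, let $a\in\operatorname{ri}\partial\varphi(x)$, and set $U=(\partial\varphi(x)-a)^\perp$. For small $\delta$ we have $\varphi(x+\delta)=\varphi(x)+\sup\langle\partial\varphi(x),\delta\rangle$. Hence, for small $\delta$,
$$a+P_{U^\perp}\delta\in\partial\varphi(x)=\partial\varphi(x+P_U\delta),\qquad \operatorname{prox}_\varphi(x+a+\delta)=x+P_U\delta.\tag{2.2}$$

For $c\in[0,1[$ and $z\in\mathbb C$, define
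$$\pi_c(z)=z^2-c^2(mz-n),\qquad r_\alpha(c)=\left(c^2+\frac{\alpha mc\,(1-c^2)}{mc+2\sqrt n}\right)^{1/2}.\tag{2.3}$$

**Lemma 2.1.** *The function $r_\alpha$ is increasing and $c\le r_\alpha(c)<1$. Moreover, the following hold.*

1. *If $|z|\le1$ and $|\pi_c(z)|\le\alpha c|z-1|$, then $|z|\le r_\alpha(c)$. The roots of $\pi_c$ satisfy the same bound.*
2. *If $c\ge\alpha^2/m^2$, there exists $z$ with $|z|=r_\alpha(c)$ and $|\pi_c(z)|=\alpha c|z-1|$.*

*Proof.* Write $r=r_\alpha(c)$ and $h=c^2$. The number $r^2$ is the weighted mean of $h$ and $\alpha+nh\in\,]h,1[$ with weights $2\sqrt n$ and $mc$. Both points, and the weight of the larger one, increase with $c$. This proves the first assertion.

Set $\rho=|z|^2$ and $a=\operatorname{Re}z$. The quantity $\Delta=|\pi_c(z)|^2-\alpha^2h|z-1|^2$ equals
$$4nha^2-2h\big(m(\rho+nh)-\alpha^2\big)a+(\rho+nh)^2-m^2h(1-h)\rho-\alpha^2h.$$
Completing the square in $a$ gives
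$$4n\Delta=h\big(4na-m(\rho+nh)+\alpha^2\big)^2+\phi_+(\rho)\phi_-(\rho),\tag{2.4}$$
where
$$\phi_\pm(\rho)=2\sqrt n\,(\rho-h)\pm mc\,(\rho-nh-\alpha).$$

1: The affine function $\phi_+$ is increasing and vanishes at $r^2$. The affine function $\phi_-$ satisfies
$$\phi_-(r^2)=4\sqrt n\,(r^2-h)\ge0,\qquad \phi_-(1)=(1-h)(2\sqrt n-mnc)>0.$$
Thus $\Delta>0$ whenever $r^2<\rho\le1$.

It remains to see that the roots of $\pi_c$ lie in the unit disc. Nonreal roots satisfy $|z|^2=nh<1$. Real roots are nonnegative, and they are smaller than $1$ because $\pi_c(1)>0$ and $mh/2<1$.

2: By (2.4), it suffices to show that $a_*=(m(r^2+nh)-\alpha^2)/(4n)$ belongs to $[-r,r]$. We have $4n(a_*\pm r)=\psi_\pm(r)$, where $\psi_\pm(t)=mt^2\pm4nt+mnh-\alpha^2$. First,
$$\psi_+(r)\ge\psi_+(c)=(1+c)(m^2c-\alpha^2)\ge0.$$
Second, $\psi_-$ is convex, $\psi_-(c)=(c-1)(m^2c+\alpha^2)<0$ and $\psi_-(1)=-mn(1-h)<0$. Hence $\psi_-(r)<0$. ∎

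## 3 Problem and main results

We work in the following setting.

**Problem 3.1.** Let $A\colon\mathcal H\to2^{\mathcal H}$ and $B\colon\mathcal G\to2^{\mathcal G}$ be maximally monotone, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Find a point of
$$Z=\{(x,u)\mid -L^*u\in Ax,\ Lx\in B^{-1}u\},$$
which is assumed nonempty. The a priori information is a sequence $(T_k)_{k\in\mathbb N}$ of $\alpha$-averaged quasi-nonexpansive operators on $\mathcal H$. It is *correct*, in the sense that $T_kx=x$ for every $k$ and every $(x,u)\in Z$.

Given $\tau,\gamma>0$ with $\tau\gamma\|L\|^2\le1$, and given $(x^0,u^0)$, we consider
$$(\forall k\in\mathbb N)\quad\left\lfloor\begin{array}{l}p^{k+1}=J_{\tau A}(x^k-\tau L^*u^k)\\ x^{k+1}=T_kp^{k+1}\\ u^{k+1}=J_{\gamma B^{-1}}\big(u^k+\gamma L(x^{k+1}+p^{k+1}-x^k)\big).\end{array}\right.\tag{3.1}$$
For constant $T_k$, and up to a shift of the dual index, this is the method of [4] with constant stepsizes and without forward steps or dual projection. In [4] the operator need only fix one primal solution. We ask it to fix all of them, so that the projected and unprojected methods solve the same problem. This holds for any selection of the constraints.

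When $T_k\equiv\mathrm{Id}$, (3.1) is the Chambolle–Pock method. We write it as $v^{k+1}=Fv^k$, where $v^k=(x^k,u^k)$, and we note that $\operatorname{Fix}F=Z$. Following He and Yuan [8], set
$$M(x,u)=(x/\tau-L^*u,\ u/\gamma-Lx),\qquad \|v\|_M^2=\langle Mv,v\rangle,\qquad d_M(v)=\inf_{\hat v\in Z}\|v-\hat v\|_M.$$
The map $F$ is nonexpansive for the seminorm $\|\cdot\|_M$, because $M(v-Fv)$ belongs to the value at $Fv$ of the monotone operator $(x,u)\mapsto(Ax+L^*u)\times(B^{-1}u-Lx)$.

Our first result holds for all monotone inclusions. Its proof adapts the Fejér estimates of [4, 14] so that they involve the residual of the *unprojected* method. The passage from an error bound to a linear rate is standard; see [12] for the Chambolle–Pock method.

**Theorem 3.2.** *In the setting of Problem 3.1, let $(v^k)$ be generated by (3.1). Then the following hold.*

1. *For every $\hat v\in Z$ and $k\in\mathbb N$,*
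$$\|v^{k+1}-\hat v\|_M^2\le\|v^k-\hat v\|_M^2-(1-\alpha)\|v^k-Fv^k\|_M^2.\tag{3.2}$$
*In finite dimension, $(v^k)$ converges to a point of $Z$.*
2. *Let $\hat v\in Z$ and $N\ge1$. Suppose that $d_M(F^Nv)\le d_M(v)/2$ whenever $\|v-\hat v\|_M\le\|v^0-\hat v\|_M$. Then*
$$d_M(v^k)^2\le\Big(1-\frac{1-\alpha}{4N^2}\Big)^kd_M(v^0)^2.$$

*Proof.* The change of variables $(x,u)\mapsto(x/\sqrt\tau,u/\sqrt\gamma)$ replaces $L$ by $\sqrt{\tau\gamma}L$ and reduces (3.1) to the case $\tau=\gamma=1$, $\|L\|\le1$.

1: After a translation, $\hat v=0$, $0\in A0$ and $0\in B^{-1}0$. Write $v=(x,u)=v^k$, $v^+=(x^+,u^+)=v^{k+1}$ and $p=p^{k+1}$. Set $d=p-x^+$ and $\tilde v=(p,u^+)$. By (3.1),
$$a:=x-L^*u-p\in Ap,\qquad b:=u+L(x^++p-x)-u^+\in B^{-1}u^+.$$
Since $M(v-\tilde v)=(a+L^*u^+,\,b-Lx^+)$, monotonicity gives
$$\|v\|_M^2-\|\tilde v\|_M^2-\|v-\tilde v\|_M^2=2\langle M(v-\tilde v),\tilde v\rangle\ge2\langle Ld,u^+\rangle.$$
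Moreover,
$$\|\tilde v\|_M^2-\|v^+\|_M^2=\|p\|^2-\|x^+\|^2-2\langle Ld,u^+\rangle\ge\tfrac n\alpha\|d\|^2-2\langle Ld,u^+\rangle.$$
Adding these inequalities, we obtain
$$\|v\|_M^2-\|v^+\|_M^2\ge\|v-\tilde v\|_M^2+\tfrac n\alpha\|d\|^2.\tag{3.3}$$
The points $Fv$ and $\tilde v$ have the same primal component, and their dual components differ by at most $\|Ld\|\le\|d\|$. By the Cauchy–Schwarz inequality,
$$\|v-Fv\|_M^2\le(\|v-\tilde v\|_M+\|d\|)^2\le\tfrac1n\big(\|v-\tilde v\|_M^2+\tfrac n\alpha\|d\|^2\big),$$
which proves (3.2).

From (3.2) and (3.3) we get $\|v^k-Fv^k\|_M\to0$, $p^k-x^k\to0$, and hence $v^{k+1}-Fv^k\to0$. Since $Fv$ is a Lipschitz function of $Mv$, the sequence $(Fv^k)$ is bounded. In finite dimension, let $Fv^{k_j}\to\bar v$. Then $\|v^{k_j}-\bar v\|_M\to0$, so $F\bar v=\bar v$. Applying (3.2) to $\bar v$ yields $\|v^k-\bar v\|_M\to0$. Therefore $Fv^k\to\bar v$ and $v^k\to\bar v$.

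2: By (3.2), the hypothesis applies to every $v^k$. Since $F$ is nonexpansive,
$$d_M(v^k)\le\|v^k-F^Nv^k\|_M+\tfrac12d_M(v^k)\le N\|v^k-Fv^k\|_M+\tfrac12d_M(v^k).$$
Insert this in (3.2) and take the infimum over $Z$. ∎

Thus a halving time $N$ becomes at most $O(N^2)$. Proposition 4.4 will show that this order is attained.

We now turn to polyhedral problems. Suppose that $\mathcal H$ and $\mathcal G$ are finite dimensional, and that $A=\partial f$ and $B=\partial g$ with $f$ and $g$ proper, convex and polyhedral. A solution $(\hat x,\hat u)$ is *nondegenerate* if
$$-L^*\hat u\in\operatorname{ri}\partial f(\hat x),\qquad L\hat x\in\operatorname{ri}\partial g^*(\hat u).$$
For linear programs this is strict complementarity, which holds whenever the primal-dual solution is unique [7]. Set
$$U=(\partial f(\hat x)+L^*\hat u)^\perp,\quad W=(\partial g^*(\hat u)-L\hat x)^\perp,\quad \Lambda=\sqrt{\tau\gamma}\,P_WL,\quad c=\sqrt{1-s^2},\tag{3.4}$$
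where $s$ is the smallest positive singular value of $\Lambda P_U$, and $s=1$ if $\Lambda P_U=0$.

The number $c$ is the local linear rate of the Chambolle–Pock method, that is, the largest modulus of an eigenvalue other than $1$ of its linearization [11, Lemma 3.8]. For the Douglas–Rachford method on two subspaces, it is the cosine of the Friedrichs angle [1]. The next theorem is our main result. The proof of its first item uses the small-gain argument of Zames [15]; see [10] for related techniques in optimization.

**Theorem 3.3.** *In the polyhedral setting, suppose that the limit $(\hat x,\hat u)$ of (3.1) is nondegenerate. Let $c$ be given by (3.4), and let $r$ be the rate of $(v^k)$. Then the following hold.*

1. *We have $r\le r_\alpha(c)$.*
2. *For every $\alpha\in\,]0,1[$ and $c\in[\alpha^2/(2-\alpha)^2,1[$, there are an instance with a unique solution, a linear operator $T_k\equiv T$ and a starting point for which $r=r_\alpha(c)$. If $\alpha=1/2$, the $T_k$ may instead be chosen as projectors onto hyperplanes.*
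3. *If $T_k\equiv P_X$ for an affine subspace $X$, then $r^2\le(1+3c^2)/4$. For every $c\in\,]0,1[$, there is an example of this kind with $r^2=(c+c^2)/2$.*
4. *If, in item 3, $P_{X-\hat x}$ commutes with $\Lambda^*\Lambda$, then $r\le c$.*

*Proof.* As before, we may take $\tau=\gamma=1$, and we measure all iterates from $(\hat x,\hat u)$. By (2.2), after discarding finitely many iterations we have $u^k\in W$, $p^k\in U$ and
$$p^{k+1}=P_U(x^k-\Lambda^*u^k),\qquad u^{k+1}=u^k+\Lambda(x^{k+1}+p^{k+1}-x^k).\tag{3.5}$$
Set $Q=\mathrm{Id}-\Lambda^*\Lambda$, so that $0\preceq Q^2\preceq Q\preceq\mathrm{Id}$. Eliminating $u^k$ gives
$$p^{k+2}=P_UQ(x^{k+1}+p^{k+1}-x^k).\tag{3.6}$$

Let $U_0=U\cap\ker\Lambda$, let $U_1$ be its orthogonal complement in $U$, and set $P_1=P_{U_1}$. The self-adjoint operator $K=P_1Q|_{U_1}$ has its spectrum in $[0,c^2]$. Write $p^k=p_0^k+q^k$ with $p_0^k\in U_0$ and $q^k\in U_1$.

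If $\delta\in U_0$ is small, then $\delta\in U$ and $L\delta\in W^\perp$, so (2.2) shows that $(\hat x+\delta,\hat u)\in Z$. Discarding more iterations, we may therefore apply (2.1) with the fixed point $p_0^k$. This gives
$$x^k=p_0^k+nq^k+\alpha y^k,\qquad\|y^k\|\le\|q^k\|.\tag{3.7}$$
Since $Q$ is the identity on $U_0$, (3.6) becomes
$$q^{k+2}=K(mq^{k+1}-nq^k)+\alpha P_1Q(y^{k+1}-y^k).\tag{3.8}$$

For the upper bounds, it suffices to bound the rate of $(q^k)$. Indeed, suppose that $q^k=O(\varrho^k)$ with $0<\varrho<1$. By (3.5) and (3.7), $p_0^{k+1}-p_0^k=\alpha P_{U_0}y^k=O(\varrho^k)$. Since $p_0^k\to0$, the sequences $p_0^k$, $p^k$ and $x^k$ are $O(\varrho^k)$. So is $u^{k+1}-u^k$, and hence so is $u^k$. In particular, we may assume $U_1\ne\{0\}$.

1: Fix $\varrho\in\,]r_\alpha(c),1[$. On the complexification of $U_1$, set $\Pi(z)=z^2\mathrm{Id}-(mz-n)K$. By Lemma 2.1, $\Pi(z)$ is invertible for $|z|\ge\varrho$. Since $P_1Q^2|_{U_1}\preceq K$,
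$$\|\Pi(z)^{-1}P_1Q\|^2\le\|\Pi(z)^{-1}K(\Pi(z)^{-1})^*\|=\max_{h\in\operatorname{spec}K}\frac{h}{|\pi_{\sqrt h}(z)|^2}.$$
Lemma 2.1 and compactness therefore yield
$$\vartheta:=\max_{|z|=\varrho}\|\alpha(z-1)\Pi(z)^{-1}P_1Q\|<1.\tag{3.9}$$

For a sequence $y$, write $\|y\|_\varrho^2=\sum_k\varrho^{-2k}\|y^k\|^2$ and $\mathcal Zy(z)=\sum_ky^kz^{-k}$. Fix $J\in\mathbb N$. Let $y_J$ agree with $y$ up to index $J$ and vanish afterwards. Let $q_J$ solve (3.8) with input $y_J$ and initial values $q^0,q^1$. Then $q_J^k=q^k$ for $k\le J$, so (3.7) gives $\|y_J\|_\varrho\le\|q_J\|_\varrho$.

The latter norm is finite, because $q_J$ eventually satisfies a homogeneous recursion whose characteristic roots have modulus less than $\varrho$. Transforming (3.8), we get, for $|z|=\varrho$,
$$\Pi(z)\,\mathcal Zq_J(z)=\alpha(z-1)P_1Q\,\mathcal Zy_J(z)+z\big(zq^0+q^1-mKq^0-\alpha P_1Qy^0\big).$$
By Parseval's identity and (3.9), there is a constant $C$ independent of $J$ such that
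$$\|q_J\|_\varrho\le\vartheta\|y_J\|_\varrho+C\le\vartheta\|q_J\|_\varrho+C.$$
Letting $J\to\infty$, we obtain $\|q\|_\varrho\le C/(1-\vartheta)$. Hence $q^k=O(\varrho^k)$, and item 1 follows.

2: Let $s=\sqrt{1-c^2}$. Regard $\mathcal H=\mathbb C^2$ and $\mathcal G=\mathbb C$ as real spaces, and set
$$f(x)=|\operatorname{Re}x_2|+|\operatorname{Im}x_2|,\qquad g=\iota_{\{0\}},\qquad Lx=sx_1+cx_2,\qquad\tau=\gamma=1.$$
The origin is the only solution, and it is nondegenerate. We have $U=\mathbb C\times\{0\}$ and $W=\mathcal G$, so (3.4) returns the given $c$.

Take $z$ as in item 2 of Lemma 2.1, and write
$$\pi_c(z)=\alpha c\,\zeta\,(z-1),\qquad|\zeta|=1.\tag{3.10}$$
The operator $Tx=nx+\alpha\zeta x_1(c,-s)$ is linear and $\alpha$-averaged. For small $\epsilon>0$, define
$$p^k=\epsilon z^k(1,0),\qquad x^k=Tp^k,\qquad u^k=\epsilon z^k\,\frac{s(mz-n)}{z-1}.\tag{3.11}$$
The second equation in (3.5) holds because $L(c,-s)=0$. The first one reads
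$$z=n+\alpha c\zeta-\frac{s^2(mz-n)}{z-1},$$
which is (3.10). By (2.2), (3.11) is a trajectory of (3.1) when $\epsilon$ is small. Since $x^0\ne0$, its rate is $|z|=r_\alpha(c)$.

If $\alpha=1/2$, then $\|2x^k-p^k\|=\|p^k\|$, so $x^k\perp p^k-x^k$. Thus $x^k$ is also the projection of $p^k$ onto the real hyperplane $\{p^k-x^k\}^\perp$, which contains the solution.

3: For the example, take $\alpha=1/2$ and $\zeta=1$ in the preceding construction. On $U$, the operator $T$ then coincides with the projector onto $X=\mathbb C\,(1+c,-s)$. Equation (3.10) becomes
$$2z^2-(3c^2+c)z+c^2+c=0.$$
Its discriminant is $c(c-1)(9c^2+15c+8)<0$, so its roots satisfy $|z|^2=(c+c^2)/2$. With either root, (3.11) is the required trajectory.

For the upper bound, let $T=P_{X-\hat x}$. This projector fixes $U_0$, so
$$q^{k+2}=P_1Q\big(q^{k+1}+T(q^{k+1}-q^k)\big).$$
Since $q^k\to0$, it suffices to bound the characteristic roots with $0<|z|<1$. For such a root, there is a unit vector $p$ in the complexification of $U_1$ with
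$$z^2p=P_1Q\big(zp+(z-1)Tp\big).\tag{3.12}$$
Set $h=\langle Qp,p\rangle\le c^2$, $\varepsilon=1-h$ and $w=\langle Tp,Qp\rangle$. Then
$$z^2-hz=(z-1)w.\tag{3.13}$$
Here $h>0$, since otherwise $Qp=0$ and $z=0$. We shall prove that $|z|^2\le1-3\varepsilon/4$, which gives the claim.

We first locate $w$. Write $Qp=hp+p'$ and $(2T-\mathrm{Id})p=\lambda p+p''$ with $p',p''\perp p$. Then $\|p'\|^2\le h\varepsilon$. Since $T$ is an orthogonal projector, $\lambda$ is real and $\|p''\|^2=1-\lambda^2$. With $\omega=\langle p'',p'\rangle$, we have
$$2w-h=h\lambda+\omega,\qquad\lambda^2+\frac{|\omega|^2}{h\varepsilon}\le1.$$
The Cauchy–Schwarz inequality and $h^2+h\varepsilon=h$ give
$$(2\operatorname{Re}w-h)^2\le h\Big(\lambda^2+\frac{(\operatorname{Re}\omega)^2}{h\varepsilon}\Big)\le h-\frac{4(\operatorname{Im}w)^2}{\varepsilon}.\tag{3.14}$$

*Case $\varepsilon\ge1/9$.* By (3.14), $|2w-h|\le\sqrt h$. For $\alpha=1/2$, (3.13) says that $\pi_{\sqrt h}(z)=(z-1)(w-h/2)$. Lemma 2.1 and $h\le8/9$ yield
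$$|z|^2\le h+\frac{3\sqrt h\,\varepsilon}{6\sqrt h+4\sqrt2}\le h+\frac\varepsilon4.$$

*Case $\varepsilon<1/9$.* Suppose, for contradiction, that $\kappa:=(1-|z|^2)/\varepsilon<3/4$. Set
$$t=\frac{|z-1|^2}{\varepsilon},\qquad j=1-\operatorname{Re}z=\frac{\varepsilon(\kappa+t)}2,\qquad\nu=\frac{|t-1|}{\sqrt t}.$$
By (3.13), $w=z+\varepsilon+\varepsilon/(z-1)$, that is,
$$\operatorname{Re}w=1+\varepsilon-j(1+1/t),\qquad\operatorname{Im}w=(1-1/t)\operatorname{Im}z.\tag{3.15}$$
By (3.14), $\operatorname{Re}w\ge(h-\sqrt h)/2\ge-\varepsilon/4$. Hence $j(1+1/t)\le41/36$, and
$$(\operatorname{Im}z)^2=\varepsilon t-j^2=\varepsilon t\Big(1-\frac j2\Big(1+\frac\kappa t\Big)\Big)\ge\frac{31}{72}\varepsilon t.$$
Thus $(\operatorname{Im}w)^2\ge\frac{31}{72}\varepsilon\nu^2$. Using (3.14) and $\sqrt h\le1-\varepsilon/2-\varepsilon^2/8$, we deduce
$$\operatorname{Re}w\le\frac{h+\sqrt h}2-\frac{(\operatorname{Im}w)^2}\varepsilon\le1-\frac{3\varepsilon}4-\frac{\varepsilon^2}{16}-\frac{31}{72}\nu^2.$$
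On the other hand, (3.15) and $\kappa<3/4$ give
$$\operatorname{Re}w>1-\frac{3\varepsilon}4-\varepsilon\,\frac{4(t-1)^2+(t-1)}{8t}\ge1-\frac{3\varepsilon}4-\frac{\nu^2}{18}-\frac{\varepsilon\nu}8.$$
Together these inequalities imply $\varepsilon^2-2\varepsilon\nu+6\nu^2<0$, which is impossible.

4: Now $0\preceq QT\preceq Q$, so $w\in[0,h]$. By (3.13), $z$ is a root of $z^2-(h+w)z+w$. Nonreal roots satisfy $|z|^2=w\le h$. Real roots are nonnegative. They are at most $\sqrt h$, because the polynomial equals $(h+w)(1-\sqrt h)\ge0$ at $\sqrt h$, and $(h+w)/2\le\sqrt h$. Hence $|z|\le c$. ∎

**Remark 3.4.**

1. At rate $r$, the number of iterations per digit of accuracy is asymptotically proportional to $1/|\log r|$. We therefore call $\log c/\log r$ the *cost* of the information. For projectors,
$$r_{1/2}(c)^2=c^2+c(1-c)\,\frac{3+3c}{6c+4\sqrt2}\le c,$$
so the cost never exceeds $2$. In the example of item 3, the cost tends to $2$ as $c\to0$. The constant $2$ is thus optimal.

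2. For ill-conditioned problems, $c$ is close to $1$. By items 1 and 2, the worst cost tends, as $c\to1$, to
$$\frac{2-\alpha+2\sqrt{1-\alpha}}{(2-\alpha)(1-\alpha)+2\sqrt{1-\alpha}}.$$
For projectors this is $(14+12\sqrt2)/23\approx1.3465$. By item 3, the corresponding limit for a fixed affine subspace is exactly $4/3$.

3. The upper bounds in Theorem 3.2 and in item 1 of Theorem 3.3 concern individual trajectories. They therefore hold for every realization of random or adaptive choices of correct operators $T_k$, such as the activation rules of [2].

4. Let $T_k\equiv\mathrm{Id}-\tau C$, where $C$ is $\beta$-cocoercive, vanishes on the primal solutions, and $\tau<2\beta$. In the variables $(p^k,u^k)$, (3.1) is then Yan's method [14, (5)], which reduces to the Davis–Yin method [6] when $L=\mathrm{Id}$ and $\tau\gamma=1$. For two subspaces whose Friedrichs angle has cosine $c$, Theorem 3.3 gives the bound $r_{\tau/(2\beta)}(c)$ on the rate. This is a three-operator counterpart of [1]. Unlike the contraction factors in [9], it requires no strong monotonicity.

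5. Without nondegeneracy, no bounded cost is possible. Take $\mathcal H=\mathcal G=\mathbb R$, $f=\iota_{[0,+\infty[}$, $g=\iota_{\{0\}}$, $L=s\in\,]0,1[$, $\tau=\gamma=1$, $x^0=0$ and $u^0<0$. With $T_k\equiv P_{\{0\}}$ we get $u^k=(1-s^2)^ku^0$, whereas the Chambolle–Pock method terminates. Indeed, while its primal iterates are positive, it is a planar linear iteration with nonreal eigenvalues. Hence $0\le x^k\le su^k$ for some $k$, and then $v^{k+1}=(0,u^k-sx^k)\in Z$.

## 4 Application to constrained convex optimization

We now consider the setting of the experiments in [4].

### 4.1 Selections of linear constraints

**Problem 4.1.** Let $f$ be a proper lower semicontinuous convex function on a Euclidean space, and let $R$ and $S$ be matrices. The problem is to
$$\text{minimize } f(x)\quad\text{subject to}\quad Rx=b_1,\quad Sx=b_2,$$
assuming that a primal-dual solution exists.

Set $Lx=(Rx,Sx)$, $b=(b_1,b_2)$, $g=\iota_{\{b\}}$ and $X=\{x\mid Rx=b_1\}$. Then (3.1) with $T_k\equiv P_X$ is the algorithm of [4, Corollary 4.2].

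**Corollary 4.2.** *Suppose that $f$ is polyhedral and that the primal-dual solution is unique. For every starting point,*
$$1-r^2\ge\tfrac34(1-c^2).$$
*If $RS^*=0$, or if all the constraints are selected, then $r\le c$.*

*Proof.* Apply items 3 and 4 of Theorem 3.3, with $W=\mathcal G$. In both special cases, $P_{\ker R}$ commutes with $L^*L=R^*R+S^*S$. ∎

### 4.2 Examples of slowdown

The constant $3/4$ cannot be improved, even for $\ell_1$ minimization with two equations.

**Proposition 4.3.** *For every $\chi<4/3$, there is an instance of Problem 4.1 with $f=\|\cdot\|_1$, one row in each of $R$ and $S$, and a unique primal-dual solution, such that $\log c/\log r>\chi$ for some starting point and some stepsizes with $\tau\gamma\|L\|^2<1$.*

*Proof.* Let $\delta\in\,]0,1/2]$, $\sigma\in\,]0,\delta^2[$ and $\eta=\sqrt{1-\delta^2/4}$. Set
$$a_0=(\delta,1-\delta),\qquad a_1=(\delta/2,\eta),\qquad a_2=(\eta,-\delta/2),\qquad\hat u=-a_1/\sigma-a_2/\delta^2.$$
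The vectors $a_1$ and $a_2$ are orthonormal. Choose an integer $J>\langle a_0,\hat u\rangle^2$. Let $L$ have the columns $\sigma a_1$ and $\delta^2a_2$, followed by $J$ copies of $a_0/\sqrt J$. Let $R$ be its first row, and set $\hat x=(1,1,0,\dots,0)$ and $b=L\hat x$. Then
$$\Gamma:=LL^*=\sigma^2a_1a_1^*+\delta^4a_2a_2^*+a_0a_0^*,\qquad\|\Gamma\|\le\delta^4+\delta^2+(1-\delta)^2<1,$$
so we may take $\tau=\gamma=1$.

The first two entries of $-L^*\hat u$ equal $1$, and the others lie in $]-1,1[$. Since the first two columns of $L$ are independent, $(\hat x,\hat u)$ is the unique solution. It is nondegenerate, $U=U_1$ is spanned by the first two coordinates, and $c^2=1-\sigma^2$.

Let $e=(1,0)$, $s_1=\sigma$ and $s_2=\delta^2$. We have $T=\mathrm{Id}-R^*R/\Gamma_{11}$ and $QR^*=L^*(\mathrm{Id}-\Gamma)e$. Thus (3.12) reads $E(z)p=0$, where
$$E(z)=(z-1)^2\mathrm{Id}+(2z-1)\operatorname{diag}(s_1^2,s_2^2)+(z-1)D,\qquad D_{ij}=\frac{s_is_j\langle a_i,(\mathrm{Id}-\Gamma)e\rangle\langle a_j,e\rangle}{\Gamma_{11}}.$$
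This matrix is independent of $J$ and analytic in $\sigma$ near $0$. For fixed $\delta$, the entries $D_{12}$ and $D_{21}$ are $O(\sigma)$, and $D_{11}=\mu\sigma^2+O(\sigma^4)$, where
$$\mu=\frac{1-2\langle a_0,a_1\rangle}{4(1+\delta^2\eta^2)}.$$

Put $z=1+\sigma\xi$. Since $E_{22}=\delta^4+O(\sigma)$ and $E_{12}E_{21}=O(\sigma^4)$, the equation $\det E(z)=0$ becomes
$$\xi^2+1+(2+\mu)\sigma\xi+O(\sigma^2)=0.$$
By the implicit function theorem, it has a root $\xi=i-(2+\mu)\sigma/2+O(\sigma^2)$. For this root,
$$|z|^2=1-(1+\mu)\sigma^2+O(\sigma^3).$$

Take $p\ne0$ with $E(z)p=0$. The real parts of
$$p^k=\epsilon z^kp,\qquad x^k=Tp^k,\qquad u^k=\epsilon z^k\,\frac{L(zp+(z-1)Tp)}{z-1}$$
satisfy (3.5). For small $\epsilon>0$, they give a trajectory of (3.1), measured from the solution, with rate $|z|$. Its cost tends to $1/(1+\mu)$ as $\sigma\to0$. Finally, $\mu\to-1/4$ as $\delta\to0$. ∎

On these instances, selecting no equation or both equations gives $r\le c$ for every starting point. The worst rate is therefore not monotone in the selection.

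The last example shows that the order $N^2$ in Theorem 3.2 is optimal, even if the stepsizes of the projected method are tuned separately.

**Proposition 4.4.** *Let $\sigma\in\,]0,1/3]$. In Problem 4.1, take $f=\frac12\|\cdot\|^2$ on $\mathbb R^2$, $R=(0,\sigma)$ and $S=(1,1)$. Then the following hold.*

1. *If $\tau=\sigma/3$ and $\tau\gamma\|L\|^2=1/2$, then $d_M(F^Nv)\le d_M(v)/2$ for every $v$, where $N=\lceil26/\sigma\rceil$.*
2. *For all $\tau,\gamma>0$ with $\tau\gamma\|L\|^2\le1$, the projected method has a trajectory with $x^0\ne\hat x$ and $v^k-\hat v=z^k(v^0-\hat v)$, where $1-\sigma^2<z<1$. Along it, halving the error takes more than $1/(2\sigma^2)$ iterations.*

*Proof.* The solution $\hat v$ is unique, and we translate it to the origin. Note that $|\det L|=\sigma$ and $2\le\|L\|^2\le2+\sigma^2$.

1: The singular values $s$ of $\sqrt{\tau\gamma}L$ satisfy
$$\tau\le\frac{\sigma}{\sqrt2\,\|L\|^2}\le s\le\frac1{\sqrt2}.$$
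Set $t=1/(1+\tau)$. In the rescaled variables and in singular bases, $F$ splits into the blocks
$$\Phi=\begin{pmatrix}t&-ts\\(2t-1)s&1-2ts^2\end{pmatrix}.$$
We have $\det\Phi=t(1-s^2)$ and
$$(\operatorname{tr}\Phi)^2-4\det\Phi=t^2\big(\tau^2-4s^2(1-s^2)\big)\le-t^2s^2.$$
Thus $\Phi$ has an eigenvalue $\lambda$ with $|\lambda|^2\le t$ and $\operatorname{Im}\lambda\ge s/4$. The entries of $\Phi-(\operatorname{Re}\lambda)\mathrm{Id}$ are at most $s$ in modulus. The identity
$$\Phi^k=\operatorname{Re}(\lambda^k)\,\mathrm{Id}+\frac{\operatorname{Im}(\lambda^k)}{\operatorname{Im}\lambda}\big(\Phi-(\operatorname{Re}\lambda)\mathrm{Id}\big)$$
then gives $\|\Phi^k\|\le9t^{k/2}$.

In these variables, the spectrum of $M$ lies between $1-1/\sqrt2$ and $1+1/\sqrt2$. Hence $\|F^kv\|_M\le22\,t^{k/2}\|v\|_M$. Since $\log(1+\tau)\ge3\sigma/10$, we have $t^{N/2}\le e^{-3.9}<1/44$.

2: For $z\in\,]1/2,1]$, consider the symmetric matrix
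$$G(z)=\tau\gamma L^*L-(1-z)\operatorname{diag}\Big(\frac{(1+\tau)z-1}{2z-1},\ 1+\tau\Big).$$
The matrix $G(1)$ is positive definite. At $z=1-\sigma^2$, its quadratic form at $(1,-1)$ is at most
$$\tau\gamma\sigma^2-\sigma^2\Big(1-\frac{\sigma^2}{1-2\sigma^2}\Big)\le\frac{\sigma^2}2-\frac{6\sigma^2}7<0.$$
Hence $G(z)y=0$ for some $z\in\,]1-\sigma^2,1[$ and some $y\ne0$. Since $G_{12}(z)=\tau\gamma\ne0$, we have $y_1\ne0$. Set
$$p=\Big(\frac{y_1}{2z-1},\frac{y_2}z\Big),\qquad x^0=(p_1,0),\qquad u^0=\frac{\gamma Ly}{z-1}.$$
The equation $G(z)y=0$ says that $(1+\tau)zp=x^0-\tau L^*u^0$. Therefore (3.1) gives $p^1=zp$ and $x^1=zx^0$. Since $x^1+p^1-x^0=y$, it also gives $u^1=zu^0$. By linearity, $v^k=z^kv^0$ for every $k$. Finally, $z^k>1-k\sigma^2\ge1/2$ for $1\le k\le1/(2\sigma^2)$. ∎

## 5 Conclusions

Correct a priori information can slow down primal-dual splitting. On nondegenerate polyhedral problems, projections cost at most a factor $2$ in the asymptotic number of iterations. For a fixed selection of equations, the worst cost tends to $4/3$ as the conditioning deteriorates. The gains observed in [4] therefore come with a bounded risk on this class. For general monotone inclusions the worst loss is quadratic, and it already occurs for a strongly convex quadratic function. These results concern constant stepsizes, and they do not cover the accelerated variant or the forward steps of [4].

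## References

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, *J. Approx. Theory* 185 (2014).

[2] L. Briceño-Arias, J. Deride and C. Vega, Random activations in primal-dual splittings for monotone inclusions with a priori information, arXiv:2011.02652.

[3] L. M. Briceño-Arias, D. Kalise and F. J. Silva, Proximal methods for stationary mean field games with local couplings, *SIAM J. Control Optim.* 56 (2018).

[4] L. M. Briceño-Arias and S. López Rivera, A projected primal-dual splitting for solving constrained monotone inclusions, arXiv:1805.11687.

[5] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

[6] D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, *Set-Valued Var. Anal.* 25 (2017).

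[7] A. J. Goldman and A. W. Tucker, Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[8] B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012).

[9] J. Lee, S. Yi and E. K. Ryu, Convergence analyses of Davis–Yin splitting via scaled relative graphs, arXiv:2207.04015.

[10] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[11] J. Liang, J. Fadili and G. Peyré, Local linear convergence analysis of primal-dual splitting methods, arXiv:1705.01926.

[12] H. Lu and J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond, arXiv:2206.12061.

[13] C. Vega, C. Molinari, L. Rosasco and S. Villa, Fast iterative regularization by reusing data, arXiv:2204.10131.

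[14] M. Yan, A new primal-dual algorithm for minimizing the sum of three functions with a linear operator, arXiv:1611.09805.

[15] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Parts I and II, *IEEE Trans. Automat. Control* 11 (1966).
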